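# Facets of the m-Cost ATSP Polytope: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

The m-Cost ATSP models the scheduling of $n$ jobs on $m$ non-identical machines with sequence dependent setup costs. Helmberg proved that, for $m\ge3$ and $n\ge3$, every facet of the one machine subproblem yields a facet of the m-Cost ATSP polytope. We give a short, self-contained proof that compares schedules differing in the position of a single job. It needs neither the dimensions of the two polytopes nor any result on the ATSP polytope. Helmberg left open whether the theorem extends to two machines. An example with five jobs shows that it does not.

## 1 Introduction

Suppose that $n$ jobs have to be distributed over $m$ machines and sequenced, and that the cost of a job depends on its machine and on its predecessor. Minimizing the total cost is the m-Cost ATSP, which Helmberg [3] introduced for an application in printing. If only one machine is observed, a schedule becomes a single dicycle through a depot. It is natural to ask whether the strongest inequalities for these dicycles remain strongest for the full problem.

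The main theorem of [3], Theorem 5.2 there, answers this affirmatively for $m\ge3$ and $n\ge3$. Its proof, the only one we know of, counts independent solutions. It rests on the following results, numbered as in [3]:

- the ranks of the two equation systems (Lemmas 3.2 and 4.2);
- the linearly independent tours of Grötschel and Padberg [2] (Theorem 3.3);
- the dimensions of both polytopes (Theorems 3.4 and 4.3);
- the non-negativity facets of both polytopes (Theorems 4.4 and 5.1).

In this paper we prove the same theorem without any of these results. Once the arcs returning to the depot are eliminated, each coefficient of an equation is the cost of appending a job to a machine. Consider an equation that holds on the face in question. Moving a last job between two machines not involved in the inequality shows that, on such machines, this cost depends on the job alone. The equation therefore reduces to an equation for one machine, where the hypothesis applies.

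The tools have precedents. Proving facets by examining the equations of a face is the standard indirect method, see [2]. It is also standard to normalize the coefficients on a spanning tree, see [4, Theorem 3.1], where the idea is attributed to Hartmann and Özlük. Helmberg normalizes coefficients and moves jobs between machines when computing the dimension, and the special role of the idle loop appears in [3, Corollary 4.5]. The simplification comes from choosing the arcs into the depot as the tree on every machine and arguing directly on the face. Each comparison then equates just two coefficients, and nothing has to be counted.

Section 2 fixes the notation and Section 3 contains the proof. Section 4, which the proof does not use, gives a negative answer to the question on $m=2$ raised after Theorem 5.2 in [3]. The positive results of [3] on particular classes of inequalities for $m=2$ are unaffected and are not reproved here.

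## 2 Notation and Problem Formulation

Let $J=\{1,\dots,n\}$ be the jobs, $M=\{1,\dots,m\}$ the machines, and $V=J\cup\{0\}$. Each machine has its own copy of the arc set
$$A_s=\{00\}\cup\{ij: i,j\in V,\ i\ne j\}.$$
A *route* is a dicycle $(0,j_1,\dots,j_r)$ through the depot $0$ and distinct jobs $j_1,\dots,j_r$. Its *last node* is $j_r$. For $r=0$ the route is the *idle loop* $\{00\}$, with last node $0$. To *append* a new job $j$ to a route with last node $i$ is to replace the arc $i0$ by $ij$ and $j0$. The one machine polytope $P_n^s\subseteq\mathbb R^{A_s}$ is the convex hull of the incidence vectors $y^C$ of the routes $C$.

A *schedule* consists of one route per machine such that each job lies on exactly one route. The m-Cost ATSP polytope $P_n^m$ is the convex hull of the incidence vectors of the schedules. We write its points as $x=(x^1,\dots,x^m)$ with $x^k=(x_{ijk})_{ij\in A_s}$, and we identify routes and schedules with their incidence vectors.

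Put $x(\delta_k^-(j))=\sum_{i\in V\setminus\{j\}}x_{ijk}$. Every schedule, and hence every point of $P_n^m$, satisfies
$$x_{00k}=1-\sum_{j\in J}x_{0jk},\qquad x_{i0k}=x(\delta_k^-(i))-\sum_{j\in J\setminus\{i\}}x_{ijk}\qquad (i\in J,\ k\in M),\tag{1}$$
$$\sum_{k\in M}x(\delta_k^-(j))=1\qquad (j\in J).\tag{2}$$

We use the usual criterion for facets.

**Proposition 2.1** *Let the affine function $g$ be non-negative on a polytope $P$, and suppose that the face $G=\{x\in P:g(x)=0\}$ is neither empty nor equal to $P$. Then $G$ is a facet if and only if every affine function vanishing on $G$ agrees on $P$ with a scalar multiple of $g$.*

**Proof.** The affine functions on the affine hull of $P$ that vanish on $G$ form a vector space of dimension $\dim P-\dim G$, and $g$ is a nonzero element of it. ■

## 3 Facets of the m-Cost ATSP Polytope

**Theorem 3.1** (Helmberg [3, Theorem 5.2]) *Let $m\ge3$, $n\ge3$, and $h\in M$. If $a^Ty\le a_0$ defines a facet of $P_n^s$, then $a^Tx^h\le a_0$ defines a facet of $P_n^m$.*

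**Proof.** Let $F$ be the given facet and $G=\{x\in P_n^m:x^h\in F\}$. Any route on machine $h$ extends to a schedule by giving the remaining jobs to another machine, so $x\mapsto x^h$ maps $P_n^m$ onto $P_n^s$. Hence $a^Tx^h\le a_0$ is valid, and its face $G$ is nonempty and proper.

Let $f$ be an affine function vanishing on $G$. By (1) we can eliminate all arcs with head $0$ without changing $f$ on $P_n^m$. So we may assume that
$$f(x)=d_0+\sum_{k\in M}\ \sum_{j\in J}\ \sum_{i\in V\setminus\{j\}}d_{ijk}x_{ijk}.$$
Appending $j$ after $i$ on machine $k$ now increases $f$ by exactly $d_{ijk}$. We claim that
$$d_{ijk}=d_{0jl}\qquad\text{for all } j\in J,\ i\in V\setminus\{j\},\text{ and distinct } k,l\in M\setminus\{h\}.\tag{3}$$
Fix $j,k,l$. In the schedules below, machines that are not mentioned are idle.

*Case 1: $F$ contains the idle loop.* Take distinct $i,i'\in V\setminus\{j\}$. At least one of them is a job, so we can distribute $J\setminus\{j\}$ over machines $k$ and $l$ such that their last nodes are $i$ and $i'$, respectively. Appending $j$ to either machine gives a schedule in $G$, because $h$ is idle. Thus $d_{ijk}=d_{i'jl}$. Taking $i'=0$ proves (3) for $i\neq0$. For $i=0$, choose distinct jobs $u,v\neq j$, which exist as $n\ge3$. Then $d_{0jk}=d_{ujl}=d_{vjk}=d_{0jl}$.

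*Case 2: $F$ does not contain the idle loop.* Then $F$ lies in the proper face $y_{00}=0$ of $P_n^s$ and, being a facet, equals it. So $G$ contains every schedule in which $h$ is not idle. Put $i$ alone on machine $k$, leaving $k$ idle if $i=0$. Put the jobs of $J\setminus\{i,j\}$ on machine $h$; there is at least one, as $n\ge3$. Appending $j$ to either $k$ or $l$ gives a schedule in $G$, and (3) follows.

By (3) with $i=0$, the number $\lambda_j=d_{0jl}$ is the same for all $l\ne h$. As $m\ge3$, every $k\ne h$ has a partner $l\notin\{h,k\}$, so (3) gives $d_{ijk}=\lambda_j$ whenever $k\ne h$. By (2), the machines other than $h$ therefore contribute
$$\sum_{j\in J}\lambda_j\sum_{k\ne h}x(\delta_k^-(j))=\sum_{j\in J}\lambda_j\bigl(1-x(\delta_h^-(j))\bigr)$$
to $f(x)$ for $x\in P_n^m$. Thus $f(x)=\hat f(x^h)$ on $P_n^m$ for some affine function $\hat f$. Since $G$ projects onto $F$, the function $\hat f$ vanishes on $F$. Proposition 2.1 gives a scalar $\mu$ with $\hat f(y)=\mu(a_0-a^Ty)$ on $P_n^s$. Hence $f(x)=\mu(a_0-a^Tx^h)$ on $P_n^m$, and $G$ is a facet by the same proposition. ■

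**Remark 3.2** *The conclusion fails for $n=2$ and every $m\ge2$. The inequality $y_{00}\ge0$ defines a facet of $P_2^s$, since it is tight at all vertices but one. For $k\ne h$, however, the face $x_{00h}=0$ of $P_2^m$ lies in the proper face $x_{12k}=0$. The schedule with the route $(0,2,1)$ on machine $k$ shows that the inclusion is strict.*

## 4 The Two-Machine Case

To see that the third machine is needed, we exhibit a facet on which every route except the idle loop omits at most one job.

Let $n=5$ and identify $V$ with $\mathbb Z_6$. For $i\ne j$, define the *step* $s_{ij}\in\{-1,1,2,3,4\}$ by $s_{ij}\equiv j-i \pmod 6$. Consider the inequality
$$18\,y_{00}+\sum_{i\ne j}s_{ij}\,y_{ij}\le18.\tag{4}$$
On tours, (4) is an inequality for the ATSP polytope on six nodes. All facets of that polytope were computed by Euler and Le Verge [1], and we claim no novelty for (4) in that setting.

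**Lemma 4.1** *Inequality (4) defines a facet of $P_5^s$. Every route on this facet is idle or visits at least four jobs.*

**Proof.** Validity: The idle loop gives equality. On any other route the steps sum to a multiple of $6$ that is at most $24$. The value $24$ would require a tour with all six steps equal to $4$. This is impossible, because such steps preserve the parity of the node. So (4) is valid. As $4\cdot4<18$, a tight route other than the idle loop has at least five arcs, and hence at least four jobs.

Facet defining: The one machine version of (1) eliminates six of the 31 variables, so $\dim P_5^s\le25$. The route $(0,1)$ is not tight. It therefore suffices to show that the following 25 tight routes are linearly independent. Here $t$ ranges over $\mathbb Z_6$, and $+t$ translates all nodes of a dicycle.

| route | steps | number |
|---|---|---|
| idle loop | | 1 |
| $Q_t=(0,4,1,5,3)+t,\ \ t\ne4$ | $4,3,4,4,3$ | 5 |
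| $R_t=(0,4,2,5,3,1)+t$ | $4,4,3,4,4,-1$ | 6 |
| $S_t=(0,3,1,5,2,4)+t$ | $3,4,4,3,2,2$ | 6 |
| $T_t=(0,3,1,4,2,5)+t$ | $3,4,3,4,3,1$ | 6 |
| $U=(0,4,2,3,1,5)$ | $4,4,1,4,4,1$ | 1 |

Suppose that a linear combination of these routes is zero. We eliminate its terms in order.

1. Only the idle loop uses $00$, so its coefficient is zero.
2. Among the remaining routes, only $Q_t$ omits the job $t+2$. The in-degree of $0$ minus the in-degree of $t+2$ is thus a linear function equal to one on $Q_t$ and zero on the others. So $Q_t$ has coefficient zero.
3. Only $R_t$ uses the arc $(t+1,t)$, so its coefficient is zero.
4. The arc $(t+4,t)$ is used exactly by $S_t$ and $S_{t+2}$. The coefficients $\sigma_t$ of the $S_t$ therefore satisfy $\sigma_t=-\sigma_{t+2}=\sigma_{t+4}=-\sigma_t$, so they are zero.
5. The only arc of step $1$ in $T_t$ is $(t+5,t)$, and those in $U$ are $(5,0)$ and $(2,3)$. The combination is therefore a multiple of $y^U-y^{T_0}-y^{T_3}$. The entries of this vector sum to $-6$, so the multiplier is zero. ■

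**Theorem 4.2** *Inequality (4), imposed on one of two machines, does not define a facet of $P_5^2$. Hence Theorem 3.1 does not extend to $m=2$.*

**Proof.** By symmetry we may impose (4) on machine 2. It defines a nonempty proper face. By Lemma 4.1, a schedule on this face has five, four, or no jobs on machine 2, and so zero, one, or five jobs on machine 1. In each case
$$f(x)=\sum_{j\in J}x(\delta_1^-(j))+x_{001}-4x_{002}-1$$
vanishes. Now take two schedules whose routes on machine 2 are $(0,1)$ and $(0,2)$. The function $f$ equals $3$ on both, whereas the slack of (4) is $18$ on the first and $12$ on the second. So $f$ is not a multiple of the slack on $P_5^2$, and by Proposition 2.1 the face is not a facet. ■
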